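# Sampling versus Delay in Heterogeneous Clusters of Exponential Servers: Job Assignment Optimal up to an Absolute Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jobs of exponential size arrive as a Poisson stream at finitely many servers of $M$ types, which differ in speed. Each job must immediately join one of a set of servers sampled independently of the past. We determine the smallest achievable mean sojourn time up to an absolute constant factor, for all speeds, all cluster sizes and all loads below capacity. We do so when $d_j\ge2$ servers of each type $j$ are sampled, and when the sampling law can be designed freely subject to a budget of $D\ge2$ samples per job.

In the first setting, one priority rule, built without knowledge of the arrival rate, is within an absolute constant of the optimum at every load. Selection by queue length, by rate per job or by expected delay has no such guarantee. In the second setting, fixing the sampling law before the arrival rate is known costs a worst-case factor of order $\log D/\log(D/M)$ when $D\ge2M$. This order is attained by sampling all types equally. When $D<M$ the factor is unbounded. No mean field limit is taken. The absolute constants are large.

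## 1. Introduction

A dispatcher sends jobs to a collection of servers of unequal speeds. For each job it inspects a few servers and must choose one of them. We ask how small the mean sojourn time can be made with a given number of inspections, and how much of this can be achieved without knowing the arrival rate.

### 1.1 Motivation

Mukhopadhyay, Karthik and Mazumdar [11] proposed sampling $d_j$ servers from every type $j$. Their Scheme 1 selects the sampled server with the fewest jobs, and their Scheme 2 selects the one with the largest rate per job. They analyzed both schemes in the mean field limit. A main attraction of the schemes is that they need no estimate of the arrival rate.

Two questions remain. First, [11] explicitly leaves aside the trade-off between the number of samples and the sojourn time. Second, in its experiments a scheme tuned to the arrival rate beats both proposals at light load. It is not clear whether this loss is the price of not knowing the load or the result of a poor selection rule.

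Both questions concern the best possible scheme, which is the solution of a control problem whose dimension is the number of servers. An answer should also hold uniformly in the parameters, since a cluster may be small, very slow, or close to saturation while the rest of the system is not.

### 1.2 Related literature

For identical servers, the mean field limit of the shortest-of-$d$ scheme was found in [16, 10]. In that limit the mean sojourn time at load $1-\varepsilon$ grows as $\log(1/\varepsilon)/\log d$ [10]. Sampling from each of several groups was introduced for balls and bins by Vöcking [15]. The cost of communication has been studied as a game [18] and through the conditions under which queueing delay vanishes [7].

With unequal speeds, uniform sampling can shrink the stability region [12]. Heavy traffic optimality of sampled schemes in a fixed system is studied in [5, 9]. When all queues are observed, speed-aware shortest queue routing is asymptotically optimal in the fluid [3] and Halfin–Whitt [4] regimes.

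The work closest to ours, after [11], is that of Gardner et al. [8] and Abdul Jaleel et al. [1]. They optimize sampling and selection numerically over parametric families, in the many-server limit and under an assumption of asymptotic independence. Rules that use both speeds and queue lengths are treated in [1] by heuristics. We know of no published result that bounds a sampled scheme against the optimum uniformly in the speeds, cluster sizes and load.

Several of our tools are standard. Putting a price on throughput is the idea behind Whittle's relaxation [17], which was applied to routing in [2]. We also use drift inequalities in the spirit of [6], exponential potentials as in [13], and relative value functions of Markov decision processes [14].

### 1.3 Main results

Throughout, arrivals are Poisson, job sizes are exponential, and samples are independent and identically distributed. In Section 2 we define explicit quantities $\Gamma_q$ and $\Gamma_D$ in terms of the speeds, the arrival rate and the sampling constraints. We prove the following for every finite system and every load below capacity.

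- Suppose at least two servers of each type are sampled (one, if the type has only one server). Then the optimal mean number of jobs equals $\Gamma_q$ up to absolute constants. A single priority list, which does not depend on the arrival rate, achieves this at all loads. The competing rule may know the arrival rate and all queue lengths (Theorems 3.1 and 4.1).

- Suppose any sampling law of mean size at most $D\ge2$ is allowed. Then the optimum equals $\Gamma_D$ up to absolute constants, however many types there are (Theorem 5.1).

- Suppose the sampling law must be chosen without the arrival rate. Then the worst-case loss is of order $\log D/\log(D/M)$ for $D\ge2M$, and is unbounded for $D<M$. For $D\ge2M$, the sampling method of [11] is therefore the best load-independent one in the worst case, up to a constant (Theorem 5.2).

- The two selection rules of [11], and the shortest expected delay rule, can lose a factor of order at least $\kappa/\log\kappa$ with two types of speed ratio $\kappa$ (Proposition 6.1).

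### 1.4 Organization

Section 2 gives the model and notation, and Section 3 proves the lower bound. Section 4 constructs and analyzes the priority list. Section 5 treats a total sampling budget, and Section 6 examines existing rules. Section 7 concludes. Two lemmas are proved in the appendices.

## 2. Model and notations

There are $M$ types of servers, and type $j$ consists of $N_j$ servers of equal speed. Jobs arrive as a Poisson process of rate $\Lambda$ and have independent exponential sizes. Server $i$ holds $Q_i$ jobs and completes one at rate $c_i>0$ whenever $Q_i>0$. This describes processor sharing, as well as any other work-conserving discipline that ignores job sizes. We write $|Q|=\sum_iQ_i$ and always assume $0<\Lambda<\sum_ic_i$.

### 2.1 Sampling and selection

Each job draws a nonempty set of servers, its *sample*, from a fixed *sampling law*, independently of the past. Let $q_i$ be the probability that server $i$ is in the sample. A *selection rule* assigns the job at once to a sampled server, where it stays. The rule may use $\Lambda$, the history of all queues and independent randomization, but not job sizes.

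A *scheme* is a sampling law together with a selection rule. Its cost, starting from the empty system, is
$$L=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E|Q(u)|\,du .$$
For a stable scheme the mean sojourn time is $L/\Lambda$ by Little's law, so ratios of costs are ratios of mean sojourn times.

In *per-type sampling*, $d_j$ distinct servers of type $j$ are chosen uniformly, independently over $j$. We assume $\min(2,N_j)\le d_j\le N_j$. Then $q_i=d_j/N_j$ for a server of type $j$.

### 2.2 Priority lists

Server $i$ has *slots* $(i,1),(i,2),\dots$, and slot $(i,k)$ is occupied when $Q_i\ge k$. Its *top slot* is $(i,Q_i)$, if $Q_i>0$, and its *next slot* is $(i,Q_i+1)$.

A *priority list* enumerates the slots of all servers that can be sampled, keeping each server's slots in their natural order. The associated rule selects the sampled server whose next slot comes first in the list.

### 2.3 Notations

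We write $x\lesssim y$ if $x\le Ky$ for an absolute constant $K$, and $x\asymp y$ if also $y\lesssim x$. These constants depend on no parameter of the system.

Let $A$ be a set of servers with capacity $S=\sum_{i\in A}c_i$, and let $\nu>0$ satisfy $c_i\nu\ge1$ on $A$. For $i\in A$ put
$$s_i=\frac{c_i}{S},\qquad r_i=\max\Big(2,\frac{q_i}{s_i}\Big),\qquad h_i(A,\nu)=1+\frac{\log(c_i\nu)}{\log r_i},$$
and write $s(I)=\sum_{i\in I}s_i$. Define
$$B(A,\nu)=\sqrt{S\nu}+\sum_{i\in A}h_i(A,\nu). \tag{2.1}$$
For $A=\emptyset$ we have $S=B=0$. Otherwise $S\nu\ge1$ and $h_i\le2c_i\nu$, so
$$1+|A|\le B(A,\nu)\le3S\nu. \tag{2.2}$$

The pair $(A,\nu)$ is *admissible* if, in addition, $c_i\nu\le1$ for all $i\notin A$. Set
$$\Gamma_q=\sup_{(A,\nu)\text{ admissible}}\big\{B(A,\nu)+8\nu(\Lambda-S)\big\}. \tag{2.3}$$
Let $B_D(A,\nu)$ be the minimum of (2.1) over $q\in[0,1]^A$ with $\sum_iq_i\le D$. Define $\Gamma_D$ by (2.3) with $B_D$ in place of $B$. Taking $A=\emptyset$ shows that $\Gamma_q$ and $\Gamma_D$ are at least $8\Lambda/\max_ic_i$.

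One may read $\nu$ as the price of a unit of throughput, and $A$ as the set of servers worth using at that price. The term $h_i$ is the queue that keeps server $i$ busy between samples. The term $\sqrt{S\nu}$ absorbs fluctuations in the total number of jobs.

**Remark 2.1.** For $N$ servers of rate one, $d\ge2$ samples and $\Lambda=(1-\varepsilon)N\ge N/2$,
$$\Gamma_q\asymp N\Big(1+\frac{\log(1/\varepsilon)}{\log d}\Big)+\frac1\varepsilon. \tag{2.4}$$
For the upper bound use $\sqrt{N\nu}\le1/\varepsilon+N\varepsilon\nu$ and $\log\nu\le\log(1/\varepsilon)+\varepsilon\nu$. For the lower bound use $\Gamma_q\ge4N$, and take $\nu=1/(16\varepsilon)$ and $\nu=1/(256N\varepsilon^2)$ whenever these are at least one.

## 3. Lower bound analysis

**Theorem 3.1.** *Every scheme with sampling probabilities at most $(q_i)$ has $L\ge\Gamma_q/33$.*

We may assume $L<\infty$. Then $\mathbb E|Q(t)|$ is bounded along some sequence $t\to\infty$. Along a subsequence, the laws of $Q$ averaged over $[0,t]$ converge. In this section $\mathbb P$ and $\mathbb E$ refer to the limit, so that $\mathbb E|Q|\le L$.

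Let $\mu(Q)=\sum_ic_i\mathbf 1\{Q_i>0\}$. Counting departures and level crossings gives
$$\mathbb E\mu(Q)=\Lambda,\qquad \Lambda\,\mathbb P(|Q|=k)=\mathbb E[\mu(Q);|Q|=k+1], \tag{3.1}$$
$$c_i\,\mathbb P(Q_i=k+1)\le\Lambda q_i\,\mathbb P(Q_i=k). \tag{3.2}$$
Inequality (3.2) holds because the sample is independent of the state.

**Lemma 3.1.** *Let $(A,\nu)$ be admissible and $J=\nu(S-\Lambda)^+$.*

*(i) We have $\nu(\Lambda-S)\le L$ and $\nu\sum_{i\in A}c_i\mathbb P(Q_i=0)\le L+J$.*

*(ii) We have $\sqrt{S\nu}\le4L+2J$.*

*(iii) Suppose $\Lambda\le2S$, $i\in A$, and $q_i/s_i\le r^a$ with $r\ge2$, $a\ge1$. Then*
$$1+\frac{\log(c_i\nu)}{\log r}\le15a\,\mathbb EQ_i+6c_i\nu\,\mathbb P(Q_i=0).$$

*Proof.* (i) Servers outside $A$ have $c_i\nu\le1$. By (3.1),
$$0\le\nu\sum_{i\in A}c_i\mathbb P(Q_i=0)=\nu(S-\Lambda)+\nu\sum_{i\notin A}c_i\mathbb P(Q_i>0)\le\nu(S-\Lambda)+L.$$

(ii) Let $m=\lceil2L\rceil$. Multiply the second identity in (3.1) by $\min(k+1,m)$ and sum over $k$. Since $\mu(Q)\le S+|Q|/\nu$,
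$$\frac\Lambda2\le\Lambda\,\mathbb P(|Q|<m)=\mathbb E\big[(\mu(Q)-\Lambda)\min(|Q|,m)\big]\le\frac{(J+m)L}{\nu}.$$
Hence $S\nu\le J+2(J+2L+1)L\le(2L+J+\frac12)^2$. The claim follows because $S\nu\ge1$ unless $A$ is empty.

(iii) Put $x=c_i\nu$, $h=1+\log x/\log r$ and $p_0=\mathbb P(Q_i=0)$. We may assume $6xp_0<h$. Since $h\le3\sqrt x$, this gives $p_0<1/(2\sqrt x)$.

By (3.2), $\mathbb P(Q_i=k+1)\le r^{2a}\mathbb P(Q_i=k)$ for all $k$. For $k=\lfloor\log x/(4a\log r)\rfloor$ we obtain $\mathbb P(Q_i\le k)\le\frac43p_0\sqrt x\le\frac23$. Thus $\mathbb EQ_i\ge(k+1)/3\ge h/(15a)$. ∎

*Proof of Theorem 3.1.* If $\Lambda\le2S$, sum (iii) over $A$ with $r=r_i$ and $a=1$, and use (i) and (ii). This gives
$$B(A,\nu)\le25L+8J. \tag{3.3}$$
If $\Lambda>2S$, then (2.2) and (i) give $B\le3\nu(\Lambda-S)\le3L$, so (3.3) again holds. Together with (i), it yields $B+8\nu(\Lambda-S)\le33L$. ∎

## 4. Analysis of per-type sampling

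This section proves the following result.

**Theorem 4.1.** *Under per-type sampling there is a priority list with the following properties. It depends only on the speeds and on the numbers $N_j$ and $d_j$. For every $\Lambda<\sum_ic_i$, the process $Q$ is positive recurrent and $L\lesssim\Gamma_q$.*

*Consequently, at every load its cost is within an absolute factor of that of any scheme that samples each type $j$ server with probability at most $d_j/N_j$.*

The comparison class includes the hybrid and state-independent schemes considered in [11], with their routing probabilities tuned to $\Lambda$.

The list is a concatenation of finite blocks, each designed for one admissible pair. Blocks designed for too small a load may be full, but their total size is comparable to the optimum. The occupancy of the later blocks is bounded by a geometric series.

In this section $\mathbb P$ and $\mathbb E$ denote the law of $Q$ averaged over a fixed, arbitrary interval $[0,t]$, starting from the empty state. Let $\mathcal G$ be the generator of $Q$. If $\Psi\ge0$ has bounded increments and vanishes at the empty state, then Dynkin's formula gives
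$$\mathbb E\,\mathcal G\Psi\ge0. \tag{4.1}$$

### 4.1 Well sampled sets

We isolate the properties of the sampling law that are needed, so that the argument can be reused in Section 5. Fix a nonempty set $A$ and put $g_i=r_i^{1/100}$. For $I\subseteq A$, let $\Pi(I)$ be the probability that every sampled member of $A$ lies in $I$.

**Definition 4.1.** The set $A$ is *well sampled* if the following hold.

- **(S1)** For $i\in A$ and $I\subseteq A\setminus\{i\}$, given that the sample misses $I$, it contains $i$ with probability at least $q_i$.
- **(S2)** For $i\in A$ we have $q_i\ge1/(100|A|)$. If $s_i\le0.3$, then also $q_i\ge5s_i/3$.
- **(S3)** For $I\subseteq A$ we have $\Pi(I)\le2s(I)$. If $s(I)\le0.73$, then also $\Pi(I)\le0.95\sum_{i\in I}s_i/g_i$.

**Lemma 4.1.** *Under per-type sampling, every nonempty union of types is well sampled.*

*Proof.* See Appendix A. ∎

### 4.2 Construction of a block

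Let $(A,\nu)$ be admissible with $A$ well sampled, and write $B=B(A,\nu)$. Let $\nu'\ge\nu$ satisfy $B(A,\nu')\le8B$. Put
$$\delta=\frac{B}{300S\nu},\qquad\omega=\frac{10^{-5}B}{S\nu'},\qquad\Lambda_0=(1-\delta)S.$$
By (2.2), $\omega\le\delta\le1/100$. For $i\in A$ define
$$\ell_i=\Big\lceil\frac{700\log(1/\delta)}{\log r_i}\Big\rceil,\qquad\ell_i'=1+\Big\lceil\frac{\log(1/\omega)}{\log g_i}\Big\rceil,$$
and set
$$n_0=\sum_{i\in A}(\ell_i+\ell'_i),\qquad n=200n_0+100/\omega.$$

Suppose an initial part of the list has been built and contains only slots of servers in $A$. The block for $(A,\nu,\nu')$ appends four zones, always using each server's first unlisted slots.

1. The *opening zone* has one slot for each server of $A$ that has not yet appeared.
2. The *lower zone* has $\ell_i$ slots for each $i\in A$, in nonincreasing order of $q_i$.
3. The *middle zone* has $\lceil s_in\rceil$ slots for each $i\in A$.
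4. The *upper zone* has $\ell_i'$ slots for each $i\in A$. The $k$th of these has *weight* $\min(1,\omega g_i^{k-1})$, and the zone is in nondecreasing order of weight.

Remaining ties are resolved by type, then by level, then by server. Slots before the upper zone get weight $0$, and slots after the block get weight $1$. Weights are thus nondecreasing along the list, and each server's last slot in the block has weight $1$.

We call the block *underloaded* if $\Lambda\le\Lambda_0$, that is, if $B\le300\nu(S-\Lambda)$.

We next estimate its size. By (S2), $S/B\le S/|A|\le100q_iS\le100r_ic_i$. Hence $1/\delta\lesssim r_ic_i\nu$ and $1/\omega\lesssim r_ic_i\nu'$. Also $S\nu'\le B(A,\nu')^2\le64B^2$, so $1/\omega\lesssim B$. It follows that
$$\ell_i\lesssim h_i(A,\nu),\qquad\ell'_i\lesssim h_i(A,\nu'),\qquad n\lesssim B. \tag{4.2}$$
In particular the block has $\lesssim B$ slots.

### 4.3 Drift of a block

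The lower zone keeps the servers working when the middle zone is well filled. The upper zone prevents overflow when it is not. We use one test function for each situation and then interpolate between them.

Call an unoccupied slot of the lower zone a *hole*. Let $y_i\in\{0,\dots,\ell_i\}$ be the number of holes of server $i$, and let $e_i$ be the $i$th unit vector. For $E\subseteq A$, let $\mathcal G_E$ be the generator of the following auxiliary dynamics of $y$:

- at rate $\Lambda_0$ a sample is drawn, and the earliest hole belonging to a sampled server, if there is one, is filled;
- each $i\in E$ with $y_i<\ell_i$ gains a hole at rate $c_i$.

**Lemma 4.2.** *There is a function $H$ with $H(0)=0$ and $0\le H(y+e_i)-H(y)\le1$ such that, for all $y$ and all $E$ with $s(E)\le0.3$,*
$$\mathcal G_EH(y)+\sum_{i\in E}c_i\mathbf 1\{y_i=\ell_i\}\le\delta S/2.$$

*Proof.* See Appendix B. ∎

Call a slot *late* if it comes after the opening zone. Let $X$ be the number of occupied late slots. Let $\pi(Q)$ be the probability that an arrival in state $Q$ takes a late slot, and put $\Phi=\Lambda\,\mathbb E\pi$. Applying (4.1) to $X$ gives
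$$\sum_ic_i\,\mathbb P(\text{the top slot of }i\text{ is late})\le\Phi. \tag{4.3}$$
Let $w_i$ be the weight of the top slot of server $i$, with $w_i=0$ if $Q_i=0$.

**Proposition 4.1.** *There is a function $\varphi(Q)\in[0,1]$ such that, for every $\Lambda$,*
$$\frac{\delta S}2\,\mathbb E\varphi+\frac1{20}\sum_{i\in A}c_i\,\mathbb E[(1-\varphi)w_i]+\sum_{i\notin A}c_i\,\mathbb P(Q_i>0)\le\zeta, \tag{4.4}$$
*where $\zeta=(\Lambda-\Lambda_0)^++2\omega\Phi$.*

*Proof.* Let $U$ be the total weight of the occupied slots. Put $V=X+H(y)$ and $Z=V-U$. An arrival increases each of $U$ and $V$ by an amount in $[0,1]$, and a departure decreases each by such an amount. So $Z$ has jumps of size at most one. Departures outside $A$ leave $Z$ unchanged.

Let $T$ be the number of occupied slots in the middle zone. Since $0\le H(y)\le\sum_iy_i$, we have
$$T\le Z\le T+n_0.$$

Let $f$ be the convex $C^1$ function that vanishes up to $0.71n$, has slope one from $0.73n$ on, and has $f''=50/n$ in between. Define
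$$\Psi=U+f(Z),\qquad\varphi=f'(Z).$$
Then $\Psi\ge0$, and $\Psi$ vanishes at the empty state. Its partial derivatives in $U$ and $V$ are $1-\varphi$ and $\varphi$, so an arrival increases it by at most one. Hence
$$\mathcal G\Psi\le\mathcal G'\Psi+(\Lambda-\Lambda_0)^+,$$
where $\mathcal G'$ is the generator with arrival rate $\min(\Lambda,\Lambda_0)$.

Write $\xi=\sum_{i\notin A}c_i\mathbf 1\{Q_i>0\}$. Let $E$ be the set of servers of $A$ that occupy no slot of the middle zone. We have $T\le n\,s(A\setminus E)+|A|$ and $1+n_0+|A|\le n/100$. Therefore
$$Z\ge0.71n-1\quad\Longrightarrow\quad s(A\setminus E)\ge0.7. \tag{4.5}$$

*The drift of $V$ when $\varphi>0$.* By (4.5), $s(E)\le0.3$. For a given sample, let $\Delta H\in[-1,0]$ be the change of $H$ in the auxiliary dynamics. If the job takes a late slot, $V$ changes by $1+\Delta H$. Otherwise it changes by $0\le1+\Delta H$.

A departure from a server outside $E$ changes $V$ by $-1$. For $i\in E$, the change is $-1+H(y+e_i)-H(y)$ if $y_i<\ell_i$, and there is no change if $y_i=\ell_i$. Lemma 4.2 now gives
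$$\mathcal G'V\le\Lambda_0-S+\delta S/2-\xi=-\delta S/2-\xi. \tag{4.6}$$

*The drift of $U$ when $\varphi<1$.* For $v\in(\omega,1)$, let $I_v$ be the set of servers of $A$ whose next slot has weight greater than $v$. These servers fill their part of the middle zone, so $s(I_v)\le T/n<0.73$.

If the next slot of $i\in A$ has weight greater than $\omega$, then that weight is at most $g_iw_i$. By (S3), the expected weight of the slot taken by an arrival is at most
$$\omega\pi+\int_\omega^1\Pi(I_v)\,dv\le\omega\pi+0.95\sum_{i\in A}s_iw_i.$$
Since $\Lambda_0s_i\le c_i$, this gives
$$\mathcal G'U\le\omega\Lambda\pi-\frac1{20}\sum_{i\in A}c_iw_i-\xi. \tag{4.7}$$

*Interpolation.* Under $\mathcal G'$, the variable $Z$ jumps at rate at most $2S$. Taylor's formula gives
$$\mathcal G'\Psi\le(1-\varphi)\,\mathcal G'U+\varphi\,\mathcal G'V+\frac{50S}n\mathbf 1\{Z\ge0.71n-1\}.$$
By (4.5) and $n\ge100/\omega$, the last term is at most $\omega\sum_{i\in A\setminus E}c_i$. By (4.3), its mean is at most $\omega\Phi$. Inserting (4.6) and (4.7) and applying (4.1) proves (4.4). ∎

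### 4.4 Chains of blocks

Let $(A_k,\nu_k)$, $k\ge0$, be admissible pairs, nondecreasing in both coordinates, with every $A_k$ well sampled. Write $B_k=B(A_k,\nu_k)$. Assume that for all $k$:

- **(C1)** $B(A_k,\nu_{k+1})\le8B_k$.
- **(C2)** $B_{k+1}\le2B_k+2|A_{k+1}\setminus A_k|$.
- **(C3)** Either $A_{k+1}=A_k$, or sampling is per-type and $A_{k+1}\setminus A_k$ is a union of types.

Form the list whose $k$th block is built from $(A_k,\nu_k,\nu_{k+1})$. We attach the subscript $k$ to the quantities of that block, and put $R_k=\nu_{k+1}\zeta_k$.

**Proposition 4.2.** *If block $k+1$ is underloaded, then $R_{k+1}\le R_k/2$, and the mean number of occupied slots in block $k+1$ is $\lesssim R_k$.*

*The same holds for $k=-1$, with $A_{-1}=\emptyset$, $B_{-1}=0$ and $R_{-1}=\nu_0\Lambda$, if (C2) and (C3) hold for $k=-1$.*

*Proof.* Let $\varphi$ and $w_i$ refer to block $k$. Since $\delta_kS_k=B_k/(300\nu_k)$, inequality (4.4) gives
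$$B_k\mathbb E\varphi\le600R_k,\qquad\nu_{k+1}\sum_{i\in A_k}c_i\mathbb E[(1-\varphi)w_i]\le20R_k,\qquad\nu_{k+1}\sum_{i\notin A_k}c_i\mathbb P(Q_i>0)\le R_k. \tag{4.8}$$
For $k=-1$ only the last bound is needed. It follows from (4.1) applied to $|Q|$.

Put $p=\Phi_{k+1}/\Lambda$ and $x=B_{k+1}\Phi_{k+1}/S_{k+1}$. A job passes the opening zone of block $k+1$ only if every sampled $i\in A_k$ has $w_i=1$. By (S3), (2.2) and (4.8),
$$B_kp\le2B_k\Big(\mathbb E\varphi+\sum_{i\in A_k}\frac{c_i}{S_k}\mathbb E[(1-\varphi)w_i]\Big)\le1320R_k.$$

Such a job must also find every sampled server of $A_{k+1}\setminus A_k$ busy. So $p$ is at most the mean busy fraction of each type in that set. These servers have $c_i\nu_{k+1}\ge1$, and therefore $|A_{k+1}\setminus A_k|\,p\le R_k$ by (4.8).

Using $\Lambda\le S_{k+1}$ and (C2), we obtain
$$x\le B_{k+1}p\le2642R_k.$$
Block $k+1$ is underloaded, so $R_{k+1}=2\cdot10^{-5}x\le R_k/2$.

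We now divide the slots of block $k+1$ into three groups. Below, $\ell_i$, $g_i$, $s_i$, $n$, $\delta$ and $\omega$ refer to that block.

*First group.* For each server take its opening slot, if any, its lower slots, its first middle slot and its first $\ell_i+1$ upper slots. By (4.2), their number is $\lesssim h_i(A_{k+1},\nu_{k+1})\le2c_i\nu_{k+1}$. Enlarging $A$ does not decrease $r_i$, so (C1) gives
$$\sum_{i\in A_k}h_i(A_{k+1},\nu_{k+1})\le8B_k.$$
These slots can be occupied only if $w_i=1$, when $i\in A_k$, or if $Q_i>0$, when $i\notin A_k$. Write $w_i\le\varphi+(1-\varphi)w_i$. Use the bound $8B_k$ for the term $\varphi$, and the bound $2c_i\nu_{k+1}$ for all other terms. By (4.8), the mean occupancy of this group is $\lesssim R_k$.

*Second group.* Each server has at most $s_in$ further middle slots. By (4.3), their mean occupancy is at most $n\Phi_{k+1}/S_{k+1}\lesssim x$.

*Third group.* This consists of the remaining upper slots. Now let $\varphi$ and $w_i$ refer to block $k+1$. Suppose server $i$ occupies $m\ge1$ slots of this group. Its upper slot number $\ell_i+m$ is then occupied and is not its last one, so
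$$w_i\ge\omega g_i^{\ell_i+m-1}.$$
We have $g_i^{\ell_i}\ge1/\delta$ and $g_i\ge1+1/150$. Hence $m\le150g_i^{m-1}\le150(\delta/\omega)w_i$.

The group has $\lesssim B_{k+1}$ slots in all, and $c_i\nu_{k+1}\ge1$ on $A_{k+1}$. By (4.4) for block $k+1$, its mean occupancy is
$$\lesssim B_{k+1}\mathbb E\varphi+\frac\delta\omega\,\nu_{k+1}\sum_{i\in A_{k+1}}c_i\mathbb E[(1-\varphi)w_i]\lesssim\frac\delta\omega\,\nu_{k+1}\zeta_{k+1}=\frac{x}{150}.$$
Since $x\lesssim R_k$, the proof is complete. ∎

### 4.5 Proof of Theorem 4.1

*The list.* Let $A(\nu)=\{i:c_i\nu\ge1\}$ and $b(\nu)=B(A(\nu),\nu)$. The function $b$ is right-continuous and locally bounded, and it tends to infinity. Define
$$\tau_0=1/\max_ic_i,\qquad\tau_{m+1}=\inf\{\nu>\tau_m:b(\nu)\ge2b(\tau_m)\}.$$
Then $\tau_m$ increases strictly to infinity. Take the admissible pairs
$$(A_{2m},\nu_{2m})=(A(\tau_m),\tau_m),\qquad(A_{2m+1},\nu_{2m+1})=(\{i:c_i\tau_{m+1}>1\},\tau_{m+1}).$$
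None of this involves $\Lambda$. Every $A_k$ is a nonempty union of types, so Lemma 4.1 applies and (C3) holds.

Since $B_{2m+1}$ is the left limit of $b$ at $\tau_{m+1}$,
$$B_{2m+1}\le2B_{2m}\le B_{2m+2}. \tag{4.9}$$

If $k$ is odd, then $\nu_{k+1}=\nu_k$, so (C1) is trivial. Each new server has $c_i\nu_k=1$ and adds at most $2$ to (2.1), which gives (C2). The same argument gives (C2) for $k=-1$.

If $k$ is even, (C2) follows from (4.9). The new servers have $c_i<1/\nu_k$, and there are at most $B_{k+1}\le6S_k\nu_k$ of them. Hence $S_{k+1}\le7S_k$. Passing from $A_k$ to $A_{k+1}$ therefore multiplies each $\log r_i$ by at most $4$, and
$$B_k\le B(A_k,\nu_{k+1})\le4B_{k+1}\le8B_k. \tag{4.10}$$
This proves (C1). By (4.2), (4.9) and (4.10), for every $k$ the blocks $0,\dots,k$ together have $\lesssim B_k$ slots.

*Its cost.* We claim that there is an admissible pair $(A,\nu)$, with $A$ a possibly empty union of types and independent of the horizon $t$, such that
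$$\mathbb E|Q|\lesssim B(A,\nu)+\nu(\Lambda-S)^+\qquad\text{and}\qquad300\,\nu(S-\Lambda)^+\le B(A,\nu). \tag{4.11}$$
All but finitely many blocks are underloaded, because $b(\nu)=o(\nu)$. If all are, Proposition 4.2 gives $\mathbb E|Q|\lesssim R_{-1}=\nu_0\Lambda$, and we take $(\emptyset,\nu_0)$.

Otherwise let $k$ be the last block that is not underloaded, and take $(A_k,\nu_k)$. The second inequality of (4.11) holds by this choice. For the first there are two cases.

- If $k$ is even, Proposition 4.2 gives $\mathbb E|Q|\lesssim B_{k+1}+R_{k+1}$. Here $R_{k+1}\le B_{k+1}\le2B_k$.
- If $k$ is odd, it gives $\mathbb E|Q|\lesssim B_k+R_k$. Since $\nu_{k+1}=\nu_k$, (2.2) yields
$$R_k\le\nu_k(\Lambda-S_k)^++\frac{B_k}{300}+\frac{B_k\Lambda}{S_k}\lesssim B_k+\nu_k(\Lambda-S_k)^+.$$

This proves (4.11). For this pair, the expression in (2.3) is at least $B/2+\nu(\Lambda-S)^+$. Thus $\mathbb E|Q|\lesssim\Gamma_q$ for every horizon, and so $L\lesssim\Gamma_q$.

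The chain is irreducible on the states reachable from the empty state. Its time-averaged laws are tight, so it is positive recurrent. The last assertion of the theorem follows from Theorem 3.1. ∎

**Remark 4.1.** In this list, the $k$th slots of the servers of one type are consecutive. The rule therefore fits the architecture of [11]. Each cluster reports the shortest of its sampled queues, and the dispatcher compares the reports using a fixed ranking of the pairs (type, queue length).

## 5. Sampling under a total budget

We now allow the sampling law to be designed as well. For an integer $D\ge2$, let $L_D^*$ be the infimum of $L$ over all schemes with $\sum_iq_i\le D$. Both parts of such a scheme may depend on $\Lambda$.

### 5.1 Known arrival rate

**Theorem 5.1.** *For every system, every $\Lambda<\sum_ic_i$ and every integer $D\ge2$, we have $L_D^*\asymp\Gamma_D$. The upper bound is attained by a priority list and a law that never samples more than $D$ servers, both depending on $\Lambda$.*

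*Proof.* If $\sum_iq_i\le D$, then $\Gamma_D\le\Gamma_q$. So the lower bound follows from Theorem 3.1.

*Choice of servers.* Number the servers so that $c_1\ge c_2\ge\cdots$. Consider the admissible pairs with $A=\{1,\dots,m\}$, $m\ge1$, ordered first by $m$ and then by $\nu$. Take the first pair satisfying
$$9B_D(A,\nu)\le300\,\nu(S-\Lambda). \tag{5.1}$$
It exists because $B_D$ is continuous in $\nu$ and is $o(\nu)$.

If this pair is $(\{1\},1/c_1)$, then $\Lambda\le0.94c_1$. Sending every job to server 1 then costs at most $17\Lambda/c_1\lesssim\Gamma_D$, and we are done.

In the other cases we show that $B_D(A,\nu)\le4\Gamma_D$. Any admissible pair for which (5.1) fails, or holds with equality, has $B_D\le2\Gamma_D$ by (2.3). If $\nu>1/c_m$, our pair gives equality. If $\nu=1/c_m$ with $m\ge2$, then (5.1) fails for $(A\setminus\{m\},\nu)$, and
$$B_D(A,\nu)\le B_D(A\setminus\{m\},\nu)+2\le2B_D(A\setminus\{m\},\nu).$$

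*Choice of the law.* Let $q^*$ attain the minimum defining $B_D(A,\nu)$. Define a probability vector $p$ on $A$ by giving mass $q_i^*/(2D)$ to each $i$ and spreading the remaining mass, which is at least $1/2$, uniformly. Let $G=\{i\in A:p_i\le100s_i\}$, so that $s(G)\ge0.99$.

The sample consists of $D$ independent draws. The first is from $(s_i)$ conditioned on $G$. The others are from $(0.98s_i+0.02p_i)$. Let $q_i$ be the resulting sampling probabilities. We check that $A$ is well sampled.

Given that the sample misses $I$, the draws remain independent, and each is at least as likely as before to equal $i$. This proves (S1).

The second draw alone gives $q_i\ge1/(100|A|)$, and also $q_i\ge2s_i$ for $i\notin G$. For $i\in G$ with $s_i\le0.3$, the first two draws give $q_i\ge s_i(1.98-0.98s_i)\ge5s_i/3$. This proves (S2).

Finally,
$$\Pi(I)\le\frac{s(I\cap G)}{0.99}\,\big(0.98s(I)+0.02\big)^{D-1}.$$
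On $G$ we have $r_i\le3D$. Since $0.74^{D-1}(3D)^{1/100}/0.99<0.95$ for all $D\ge2$, (S3) follows.

*The cost.* The last $D-1$ draws give $q_i\ge1-e^{-q_i^*/200}\ge q_i^*/256$. So the value of $r_i$ computed from $q^*$ is at most $256r_i\le r_i^9$. Hence $B(A,\nu)\le9B_D(A,\nu)$.

Use the constant chain $(A_k,\nu_k)=(A,\nu)$, which satisfies (C1)–(C3). By (5.1) every block is underloaded. Block $0$ has $\lesssim B(A,\nu)$ slots, and $R_0\le B(A,\nu)$. Proposition 4.2 gives $L\lesssim B(A,\nu)\lesssim\Gamma_D$. ∎

### 5.2 Unknown arrival rate

The law just constructed concentrates on the servers that the given load needs. The next theorem measures what is lost when one law has to serve all loads.

**Theorem 5.2.** *Let $M\ge1$ and $D\ge2$ be integers.*

*(i) Let $D\ge2M$. Use per-type sampling with $d_j=\min(\lfloor D/M\rfloor,N_j)$ and the list of Theorem 4.1. In every system with $M$ types, and at every load below capacity,*
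$$L\lesssim\frac{\log D}{\log(D/M)}\,L_D^*.$$

*(ii) Let $D\ge2M$. There is a system with $M$ types with the following property. For every sampling law with $\sum_iq_i\le D$, there is a load below capacity at which every selection rule has*
$$L\gtrsim\frac{\log D}{\log(D/M)}\,L_D^*.$$

*(iii) If $D<M$, then for every $K$ the statement in (ii) holds with the conclusion $L\ge KL_D^*$.*

*Proof.* (i) Put $d=\lfloor D/M\rfloor$ and $a=\log D/\log d$, so that $1\le a\le2\log D/\log(D/M)$. Let $(A,\nu)$ be the pair in (4.11), and let $B$ and $r_i$ refer to per-type sampling. Consider a competing scheme with probabilities $q'_i$, where $\sum_iq'_i\le D$, and with cost $L'<\infty$.

Lemma 3.1(i) gives $\nu(\Lambda-S)^+\le L'$. By (4.11), it suffices to prove $B\lesssim aL'$. If $\Lambda>2S$, then $B\le3L'$ as in Section 3. So assume $\Lambda\le2S$.

At least half the servers of each type $j$ in $A$ have $q_i'\le\min(1,2D/N_j)$. For these servers $q'_i/s_i\le r_i^{2a}$. This is clear if $d_j=N_j$. Otherwise $q_i'\le Dq_i$ and $D=d^a\le r_i^a$.

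Since $h_i$ is constant on each type, Lemma 3.1 gives
$$B\le4L'+2J+2\big(30aL'+6(L'+J)\big)\le76aL'+14J.$$
By (4.11), $J\le B/300$, so $B\le80aL'$.

(ii) Let $R$ be a large integer. Give type $j$ a total of $N_j=R^{3j}$ servers of rate $R^{-j}$. Its capacity is $R^{2j}$, and the faster types together have capacity at most $2R^{2j-2}$.

Given the sampling law, choose a type $j$ from which at most $D/M$ servers are sampled on average. Set $\Lambda=(1-1/R)R^{2j}$. A scheme that knows $\Lambda$ can spend all its samples on type $j$. By Theorem 4.1 and (2.4),
$$L_D^*\lesssim N_j\Big(1+\frac{\log R}{\log D}\Big). \tag{5.2}$$

For the given law, apply (3.3) with $A$ the union of types $1,\dots,j$ and $\nu=R^{j+1}$. Here $J\le2N_j$. At least half the servers of type $j$ have $q_i\le2D/(MN_j)$, and hence $r_i\le4D/M\le(D/M)^3$. Therefore
$$25L\ge\frac{N_j\log R}{6\log(D/M)}-16N_j.$$
Comparing with (5.2) for large $R$ proves (ii).

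(iii) Use the same system, type and load. Now the sample misses type $j$ with probability at least $1-D/M\ge1/M$. If $L<\infty$ and $R$ is large, the slower types must serve jobs at rate at least $R^{2j}/(2M)$. Their servers have rates at most $R^{-j-1}$, so $L\ge RN_j/(2M)$. By (5.2), the ratio $L/L_D^*$ exceeds $K$ for large $R$. ∎

In particular, when $D\ge\max(2M,M^2)$, a load-independent scheme is within an absolute factor of the best scheme with the same budget.

## 6. Comparison with existing schemes

We finally show that the usual selection rules do not have the property in Theorem 4.1. Schemes 1 and 2 of [11] both select an idle server whenever the sample contains one. The shortest expected delay rule minimizes $(Q_i+1)/c_i$ over the sample.

**Proposition 6.1.** *Let $N\ge\kappa\ge4$ be integers. Take $N$ fast servers of rate $\kappa$ and $\kappa N$ slow servers of rate one, with $d_1=d_2=2$ and $\Lambda=(\kappa+1)N$. The list of Theorem 4.1 has $L\lesssim N\log\kappa$. Scheme 1, Scheme 2 and the shortest expected delay rule each have $L\gtrsim N\kappa$.*

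*Proof.* If $A$ contains no slow server, the expression in (2.3) is $\lesssim\sqrt{\kappa N}+N\log\kappa\lesssim N\log\kappa$. Adding slow servers at $\nu=1$ decreases it. For $\nu>1$ it is at most $6\kappa N\nu-8(\kappa-1)N\nu\le0$, by (2.2). So $\Gamma_q\lesssim N\log\kappa$.

For the other rules, assume $L<\infty$ and use the limiting law of Section 3. Let $u_k$ be the mean fraction of fast servers with at least $k$ jobs. Let $z$ be the mean number of busy slow servers. By (3.1),
$$z=N+\kappa N(1-u_1).$$

Under Scheme 1 or 2, a job joins a busy fast server only if both sampled slow servers are busy. This has probability at most $z/(\kappa N)$, so $u_2\le2z/(\kappa N)$. Also $u_1-u_2\le4(1-u_1)$ by (3.2). Hence
$$1\le5(1-u_1)+u_2\le7z/(\kappa N),$$
and $L\ge z\ge\kappa N/7$.

Under the shortest expected delay rule, let $1\le k<\kappa$. A job joins a slow server, or a fast server holding at least $k$ jobs, only if both sampled fast servers hold at least $k$ jobs. Thus $\kappa Nu_{k+1}+z\le\Lambda u_k$. Since $z\ge N$, this gives
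$$(1+1/\kappa)(1-u_k)\le1-u_{k+1}.$$
For $k\le\kappa/2$ it follows that $1-u_k\le(1+1/\kappa)^{-\kappa/2}\le2^{-1/2}$. Hence $L\ge N\sum_{k\ge1}u_k\gtrsim N\kappa$. ∎

The first two rules turn to the slow servers too early, and the third too late. In this example the list of Theorem 4.1 turns to them when the sampled fast queues have length of order $\log\kappa$.

## 7. Conclusion

For Poisson arrivals, exponential jobs and independent samples, we determined the optimal mean delay of a finite heterogeneous system up to absolute constants, both under per-type sampling and under a total sampling budget. Under per-type sampling, the selection rule loses only a constant factor by not knowing the load. The unavoidable loss lies in spreading the samples over the types, and we found its worst-case order for $D\ge2M$ and showed that it is unbounded for $D<M$.

Our constants are large, and we make no claim about the numerical performance of the list as constructed. Theorem 4.1 does not cover a single sample from a type with several servers, and Theorem 5.2 does not cover $M\le D<2M$. We have not treated general job size distributions or sampling that adapts to past observations.

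## Appendix A

We prove Lemma 4.1. Given that the sample misses $I$, its type $j$ part is a uniform $d_j$-subset of the remaining servers of that type. This gives (S1).

For a server of type $j$ in $A$, we have $q_i\ge1/N_j\ge1/|A|$. Moreover $q_i\ge2/N_j\ge2s_i$ if $N_j\ge2$, and $q_i=1$ if $N_j=1$. This gives (S2).

For (S3), all sums and products run over the types in $A$. Let $\sigma_j$ be the share of type $j$ in the capacity $S$, let $u_j$ be the fraction of its servers lying in $I$, and let $r_j$ be their common value of $r_i$. Put $d_j'=\max(2,d_j)$, so that $r_j\le d_j'/\sigma_j$, and let $u=\min_ju_j$. Since $u_j\in\{0,1\}$ when $N_j=1$,
$$\Pi(I)\le\prod_ju_j^{d_j'}\le u\le s(I).$$

Now suppose $v:=1-s(I)=\sum_j\sigma_j(1-u_j)\ge0.27$. Then $u<1$, and we may assume $u>0$. Put $\gamma=1/100$ and
$$x=\sum_jd'_j(1-u_j),\qquad x'=x-2(1-u)\ge0.$$
Keeping two factors $u$ in the product, and using $u_j\le e^{-(1-u_j)}$ for the rest, gives $\Pi(I)\le u^2e^{-x'}$.

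Next use $u_j\ge u(1-u_j)/(1-u)$, followed by Jensen's inequality with weights $\sigma_j(1-u_j)/v$. This gives
$$\sum_{i\in I}\frac{s_i}{g_i}=\sum_j\sigma_ju_jr_j^{-\gamma}\ge\frac u{1-u}\sum_j\sigma_j(1-u_j)r_j^{-\gamma}\ge\frac u{1-u}\,v^{1+\gamma}x^{-\gamma}.$$
The ratio of $\Pi(I)$ to the left side is therefore at most
$$\frac{u(1-u)\,e^{-x'}(x'+2)^\gamma}{v^{1+\gamma}}\le\frac{2^\gamma}{4\,(0.27)^{1+\gamma}}<0.95.$$
This proves (S3). ∎

## Appendix B

We prove Lemma 4.2. The function $H$ will be the relative value function of a control problem.

*Step 1: the control problem.* At each time a controller chooses a set $E$ with $s(E)\le0.3$, and $y$ evolves according to $\mathcal G_E$. Each server has a Poisson clock of rate $c_i$. When the clock of some $i\in E$ rings, a hole is added if $y_i<\ell_i$. If $y_i=\ell_i$, the controller instead earns one unit.

Let $H_\alpha(y)$ be the maximal expected reward with discount rate $\alpha>0$. The state and action sets are finite. Hence a stationary policy is optimal, and the optimality equation holds [14]:
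$$\alpha H_\alpha(y)=\max_E\Big\{\mathcal G_EH_\alpha(y)+\sum_{i\in E}c_i\mathbf 1\{y_i=\ell_i\}\Big\}. \tag{B.1}$$

Run two copies from $y$ and $y+e_i$, with the same samples, clocks and sets $E$. We check that until they merge, the second has exactly one extra hole. If an arrival does not fill the extra hole, it has the same effect in both copies. If it does, the first copy either fills some other hole or fills none, and in the latter case the copies merge. A clock ring has the same effect in both copies, unless it earns a unit in the second and adds a hole in the first. In that case too they merge.

The second copy therefore earns every unit that the first earns, and at most one more. Any policy for one copy can be used for the other, so
$$0\le H_\alpha(y+e_i)-H_\alpha(y)\le1.$$

Let $\alpha\to0$ along a sequence for which one stationary policy is always optimal and $H_\alpha-H_\alpha(0)$ converges. Call the limit $H$. For every $y$, the left side of (B.1) converges to the mean reward rate under a stationary law of that policy. It remains to show that, under any stationary law of any stationary policy,
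$$\mathbb P(y_i=\ell_i)\le\delta/2\qquad\text{whenever }s_i\le0.3. \tag{B.2}$$
The other servers never belong to $E$ and earn nothing.

*Step 2: constants.* Fix such a server $i$, and write $q,r,g,s$ for its parameters. Put
$$\Theta=700\log(1/\delta),\qquad\beta=c_i(g-1),\qquad\theta=1.6\beta/S.$$
By (S2), $s\le1.2q/r$. Also $(g-1)/r\le r^{-0.99}(\log r)/100\le1/(99e)$. Therefore $\theta\le0.0072q$. Since $s\le0.3$, we also have $1+\theta\le g$. Using $\Lambda_0\ge0.99S$, we obtain
$$0.3S\theta=0.48\beta,\qquad\Lambda_0\frac\theta{1+\theta}\ge1.57\beta,\qquad\Lambda_0q\Big(1-\frac1g\Big)\ge1.57\beta. \tag{B.3}$$

Call a server $i'\in A$ *frequent* if $q_{i'}\ge q$; this includes $i$. Let $Y$ be the total number of holes of frequent servers. In the lower zone their slots precede all others. So $Y$ decreases whenever a frequent server with a hole is sampled.

*Step 3: the holes that compete with server $i$.* Let $W=(1+\theta)^Y$ and $Y_0=\max_{i'}\ell_{i'}/(2q)$. By (B.3), $\mathcal G_EW\le0.48\beta W$ in every state.

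If $Y\ge Y_0$, at least $1/(2q)$ frequent servers have holes. By repeated use of (S1), one of them is sampled with probability at least $1-e^{-1/2}>0.39$. In this case
$$\mathcal G_EW\le(0.48-1.57\cdot0.39)\beta W\le-0.13\beta W.$$
Moreover $\theta Y_0\le0.0036(1+\Theta/\log2)$. Since $W$ has mean drift zero in stationarity,
$$\mathbb EW\le\Big(1+\frac{0.48}{0.13}\Big)e^{\theta Y_0}\le5e^{0.0052\Theta}.$$

*Step 4: the holes of server $i$.* Let $F=g^{y_i}(1+\theta)^{Y-y_i}$. Clock rings contribute at most $1.48\beta F$ to its drift, and arrivals never increase it. If $y_i=0$, then $F=W$, so $\mathcal G_EF\le1.48\beta W$.

Suppose $y_i\ge1$. Let $p$ be the probability that some frequent server other than $i$ that has a hole is sampled. On that event $F$ is divided by $1+\theta$ or by $g\ge1+\theta$. Conditionally on the complementary event, server $i$ is sampled with probability at least $q$ by (S1), and then $F$ is divided by $g$. By (B.3),
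$$\mathcal G_EF\le\big(1.48-1.57p-1.57(1-p)\big)\beta F=-0.09\beta F.$$

Stationarity now gives $\mathbb E[F;y_i\ge1]\le17\,\mathbb EW$. On the event $\{y_i=\ell_i\}$ we have $F\ge g^{\ell_i}\ge e^{0.01\Theta}$. Since $\delta\le1/100$,
$$\mathbb P(y_i=\ell_i)\le85e^{-0.0048\Theta}\le85\delta^3\le\delta/2.$$
This proves (B.2). Passing to the limit in (B.1) completes the proof. ∎
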